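# THE KRARUP BOUND FOR THE METRIC *m*-PERIPATETIC SALESMAN PROBLEM: A WORST-CASE RATIO OF ORDER √*m*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krarup's heuristic for the *m*-Peripatetic Salesman Problem selects an optimal traveling salesman tour, deletes its edges, and repeats until *m* tours have been selected. We determine its worst-case ratio up to a constant factor, for costs satisfying the triangle inequality on $n\ge 4m-2$ vertices. The ratio never exceeds $100\sqrt m$. For every sufficiently large $m$, it is at least a constant times $\sqrt m$ on a Euclidean instance with $n=4m+2$ points in $\mathbb R^n$ on which the heuristic meets no ties.

**Key Words:** Peripatetic Salesman Problem, Krarup Bound, Worst-Case Analysis, Path Partitions.

**Résumé**

L'heuristique de Krarup choisit une tournée optimale, supprime ses arêtes et recommence jusqu'à en obtenir $m$. Sous l'inégalité triangulaire et pour $n\ge 4m-2$ sommets, nous montrons que son rapport dans le pire cas est d'ordre $\sqrt m$.

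**Mots Clefs :** voyageur péripatétique, borne de Krarup, analyse du pire cas, partitions en chaînes.

## 1 Introduction

Let $G=(V,E)$ be a complete undirected graph on $n$ vertices with nonnegative edge costs $c(u,v)$, and call its Hamiltonian cycles *tours*. The *m-Peripatetic Salesman Problem* ($m$-PSP) asks for $m$ edge disjoint tours whose total cost $z^*$ is minimum. We take $m\ge2$ and consider *metric* costs, that is, costs satisfying the triangle inequality, with zero distances permitted.

Together with the problem, Krarup [7] proposed a heuristic. It solves $m$ Traveling Salesman Problems (TSPs) to optimality, each on the edges left by the previous ones. The total cost $\bar z$ of these tours is the *Krarup bound*. Duchenne, Laporte and Semet [5, 6] initialize their branch-and-cut algorithms with this bound, and they report a typical excess of at most 2.3% over $z^*$ on small random instances. Other methods approximate the metric 2-PSP within a factor of two [1, 4]. The worst cases of several greedy procedures are classical: the ratio has order $\log n$ for the nearest neighbor tour [12] and order $n^{\log_2(3/2)}$ for greedy matching [11]. We know of no corresponding analysis of the Krarup bound.

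This article asks how large $\bar z/z^*$ can be on metric instances. We assume $n\ge4m-2$, which guarantees that the heuristic finds $m$ tours. Some such condition is needed. If $n=4m-4$ and $m\ge3$, the first $m-1$ tours may decompose $K_{2m-2,2m-2}$ and leave a disconnected graph.

Under this assumption **the worst-case ratio is $\Theta(\sqrt m)$**. The reason is that early expenses compound. When $s$ tours remain to be selected, the next one can cost about $1/s$ times everything spent so far. The total then grows like $1/s$ until $s$ has order $\sqrt m$.

The proofs use classical facts and the following two results.

**(A)** (Christoph et al. [2, Theorem 1.4]) The vertices of any $d$-regular graph of order $N$ can be partitioned into at most $2N/(d+1)$ paths.

**(B)** (Kühn and Osthus [8, Theorem 1.7]) For every $\alpha>0$ and all sufficiently large $N$, every regular graph of order $N$ and even degree at least $(1/2+\alpha)N$ decomposes into Hamiltonian cycles.

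Section 2 establishes the upper bound, Section 3 constructs the matching instances, and Section 4 concludes.

## 2 Upper bound

Throughout this section $n\ge4m-2$. For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. Let $O$ be the union of the tours of an optimal solution. Then $O$ is $2m$-regular, and $|O\cap\delta(S)|\ge2m$ whenever $\emptyset\ne S\ne V$.

We begin with the exchange behind Ore's theorem [10].

**Lemma 1.** *Let $c$ be any metric, let $F\subseteq E$ have maximum degree at most $r$, and let $W\subseteq V$ satisfy $|W|\ge2r+2$. If $T$ is a tour and $uv\in T\cap F$, there are a vertex $w\in W$ and a tour $T'$ such that $T'\cap F\subseteq(T\cap F)\setminus\{uv\}$ and*
$$c(T')\le c(T)-c(u,v)+c(u,w)+c(w,v).$$

**Proof.** Orient $T$ so that $v$ follows $u$, and write $w^+$ for the successor of $w$. At most $2r+1$ vertices $w$ satisfy $w=u$, $uw\in F$ or $vw^+\in F$. Take any other $w\in W$ and replace $uv,ww^+$ by $uw,vw^+$. The bound follows from $c(v,w^+)\le c(v,w)+c(w,w^+)$. □

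**Lemma 2.** *If $F$ has maximum degree at most $2m-2$, then $E\setminus F$ contains a tour of cost at most $8z^*$.*

**Proof.** Orient the cheapest tour $T$ of the optimal solution. For each edge $uu^+$ of $T\cap F$, let $P_u$ be the path of $T$ that starts at $u$ and has $4m-2$ vertices. Treat these edges in turn. If $uu^+$ is still present, remove it by Lemma 1 with $W=V(P_u)$. This adds at most $2c(u,w)\le2c(P_u)$ to the cost. An edge of $T$ lies on at most $4m-3$ paths $P_u$, so the final cost is at most $(8m-5)c(T)\le8z^*$. □

The next lemma uses the filtering technique of Lin and Vitter [9].

**Lemma 3.** *For any metric $c$ and integer $1\le q\le2m$, there is a map $f:V\to V$ whose nonempty fibers have at least $q$ vertices, such that $f(u)=f(v)$ whenever $c(u,v)=0$, and*
$$\sum_{v\in V}c(v,f(v))\le\frac{4c(O)}{2m+1-q}.$$

**Proof.** Let $r_v$ be the least radius of a closed ball around $v$ containing at least $q$ vertices. At least $2m+1-q$ edges of $O$ at $v$ cost $r_v$ or more. Hence $\sum_v r_v\le2c(O)/(2m+1-q)$.

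Scan the vertices by nondecreasing $r_v$, and make $v$ a center unless an earlier center lies within distance $2r_v$. Let $f(v)$ be the center nearest to $v$, with ties broken by a fixed order. Then $c(v,f(v))\le2r_v$. Distinct centers $p,p'$ satisfy $c(p,p')>2\max\{r_p,r_{p'}\}$, so the ball of radius $r_p$ around $p$ is mapped to $p$. □

**Lemma 4.** *For every integer $d\ge1$, the vertices of a graph of order $N$ can be partitioned into at most $\bigl(4N+\sum_v|\deg(v)-d|\bigr)/d$ paths.*

**Proof.** Deleting an edge at a vertex of degree greater than $d$ does not increase $D=\sum_v|\deg(v)-d|$. We may therefore assume that all degrees are at most $d$, so that $D\le dN$.

Take $d$ disjoint copies of the graph. For each $v$, add $d-\deg(v)$ new vertices, each adjacent to the $d$ copies of $v$. The result is $d$-regular and has at most $2dN$ vertices. By (A), it has a partition into at most $4N$ paths. Deleting the $D$ new vertices leaves at most $4N+D$ paths, and some copy contains at most $(4N+D)/d$ of them. □

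We can now bound one iteration in terms of the previous ones. The exponent $1/2$ will depend on the coefficient of $c(F)$ being exactly $1/s$.

**Theorem 1.** *Let $1\le s\le m$ and let $(V,F)$ be $2(m-s)$-regular. Then $E\setminus F$ contains a tour of cost at most $(c(F)+300z^*)/s$.*

**Proof.** Put $r=2(m-s)$.

*Step 1 (Sites and clusters).* Apply Lemma 3 with $q=m$ to obtain $f$. Call its nonempty fibers *sites*, and define the metric $c'(u,v)=c(f(u),f(v))$. The costs of a $2j$-regular graph under $c$ and $c'$ differ by at most $8jz^*/m$. Thus, for every tour $T$,
$$z':=c'(O)\le9z^*,\qquad c'(F)\le c(F)+8z^*,\qquad c(T)\le c'(T)+8z^*/m. \tag{1}$$

Apply Lemma 3 to $c'$ with $q=r+1$ to obtain $g$. Its nonempty fibers are unions of sites, and we call them *clusters*. Define $c''(u,v)=c'(g(u),g(v))$ and $D=\sum_v c'(v,g(v))$. Then
$$D\le2z'/s,\qquad c'(T)\le c''(T)+2D. \tag{2}$$

Let $Z=(c'(F)+11z')/s$. It suffices to find a tour $T\subseteq E\setminus F$ with
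$$c''(T)\le Z+8D, \tag{3}$$
because (1) and (2) then give $c(T)\le(c'(F)+31z'+8z^*)/s\le(c(F)+295z^*)/s$. If there is only one cluster, then $c''=0$ and Lemma 2 supplies such a tour. Assume there are at least two.

*Step 2 (Paths within clusters).* Let $k_C$ be the least number of paths avoiding $F$ that partition cluster $C$. If $|C|\ge4m$, then $k_C=1$ by Dirac's theorem. In particular, $k_C<4m$ for every cluster.

Suppose $|C|<4m$, and let $d=\max\{2s,|C|-1-r\}$. A vertex $v\in C$ incident to $a_v$ edges of $F\cap\delta(C)$ has degree $|C|-1-r+a_v$ in the graph induced on $C$ by $E\setminus F$. This differs from $d$ by at most $a_v+\max\{0,2m+1-|C|\}$. The second term is at most the number of edges of $O\cap\delta(C)$ at $v$. Also $4|C|\le8|O\cap\delta(C)|$. Lemma 4 therefore gives
$$k_C\le\frac{|F\cap\delta(C)|+9|O\cap\delta(C)|}{2s}. \tag{4}$$

*Step 3 (A walk through the sites).* We seek a closed walk on the sites that enters every cluster $C$ at least $k_C$ times. As for the many-visits TSP [3], we combine a flow with a connected spanning part.

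For each edge of $F$ between distinct clusters, send $1/(2s)$ units of flow in each direction between the sites of its ends. Do the same for $O$ with $9/(2s)$ units. This circulation has $c'$-cost at most $(c'(F)+9z')/s$. By the integrality of network flows, there is an integer circulation on the same arcs, of no greater cost, in which the inflow of each site is at least its former inflow rounded down.

A cluster with fewer than $4m$ vertices has at most three sites. By (4), its new inflow is at least $k_C-2$. Add two copies of the closed walk traced by the $c'$-cheapest tour of the optimal solution. The resulting digraph is connected and Eulerian. It gives a closed walk of $c'$-cost at most $Z$ that enters every $C$ at least $k_C$ times.

Among all cyclic sequences of sites with these two properties, choose one with the fewest terms. Deleting a term never increases the cost, so consecutive terms lie in distinct clusters.

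We claim that no site occurs more than $4m$ times. Suppose that site $L$ does. If the two neighbors of some occurrence of $L$ lie in distinct clusters, that occurrence can be deleted. Hence each occurrence is flanked on both sides by a single cluster. If two occurrences have different flanking clusters, reversing the part of the walk between them preserves the cost and the entry counts, and returns us to the previous case. Thus one cluster $C$ flanks all occurrences, and $C$ is entered more than $4m$ times. Deleting an occurrence of $L$ now removes one entry of $C$ and one of the cluster of $L$. Both can be spared, a contradiction.

Each site contains at least $m$ vertices, all with the same value of $c'(v,g(v))$. The $c''$-cost of the walk is consequently at most $Z+2\cdot4m\cdot D/m=Z+8D$.

*Step 4 (The tour).* For each cluster $C$, mark $k_C$ terms of the walk lying in $C$ and assign to them the paths of Step 2. Concatenate all paths in the order of the marked terms. This gives a tour in which only the connecting edges can belong to $F$ or have positive $c''$-cost.

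A connecting edge $uv$ corresponds to the stretch of the walk from one marked term to the next. Let $W$ be the union of two distinct clusters met by this stretch. Then $|W|\ge2r+2$. For every $w\in W$, both $c''(u,v)$ and $c''(u,w)+c''(w,v)$ are at most the $c''$-cost of the stretch. By Lemma 1, we can remove the connecting edges in $F$ one at a time without exceeding the $c''$-cost of the whole walk. This proves (3). □

**Theorem 2.** *On every metric instance with $n\ge4m-2$, the Krarup heuristic finds $m$ tours and $\bar z\le100\sqrt m\,z^*$, however ties are broken.*

**Proof.** By Lemma 2, each iteration finds a tour of cost at most $8z^*$. Let $S_i$ be the cost of the first $i$ tours. Theorem 1 with $s=m-i+1$ gives
$$S_i+300z^*\le\frac{s+1}{s}\,(S_{i-1}+300z^*).$$
The product telescopes, so for $0\le q\le m$,
$$S_{m-q}\le300\,\frac{m-q}{q+1}\,z^*. \tag{5}$$
With $q=\min\{m,\lfloor6\sqrt m\rfloor\}$, we obtain $\bar z\le S_{m-q}+8qz^*\le(50+48)\sqrt m\,z^*$. □

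## 3 Lower bound

Let $V$ consist of two *sides* $V_0,V_1$, each with $2m+1$ vertices. Edges between the sides are *crossing* and will cost about 1. The others are *internal* and will cost about 0. We say that the heuristic is at *time* $s$ when $s$ tours remain to be selected, so time runs downward.

Suppose that the unused internal edges have a bipartite component whose parts differ in size by $k$. Every later tour needs at least $k$ paths to cover this component, and hence at least $2k$ crossing edges. The ends of these paths keep more unused internal edges than the other vertices. This surplus can support a new unbalanced component.

Repeated indefinitely, this process would produce too many components to fit in a side. We therefore alternate between the sides. While one side forces many crossings, the other gathers the resulting surplus in a single new component.

Section 3.1 reduces the construction to a numerical schedule. Section 3.2 finds a costly schedule, and Section 3.3 defines the costs.

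### 3.1 Realizing a schedule

Let $t=\lfloor m/10\rfloor$. A *schedule* describes a nonempty set of *particles* over the times $t,t-1,\dots,1$. Each particle belongs to one side and has a positive integer *mass* from its birth onward. It will represent a bipartite component, with its mass as the imbalance. No particle exists at time $t$.

Let $K_j(s)$ be the total mass on side $j$ after the events of time $s$, and put
$$\kappa(s)=1+\max\{K_0(s),K_1(s)\}.$$
Two kinds of *events* may occur at a time $s<t$.

**Split.** Take a particle of mass $k$ whose birth or latest split occurred at time $s'>s$. Its mass becomes $k+k'$, and a child of mass $k'\ge1$ is born on the same side, where
$$k's\le k(s'-s). \tag{6}$$

**Creation.** A *root* of mass $k$ is born on side $j$, where
$$ks\le\sum_{s<y\le s'}\bigl(\kappa(y)-K_j(y)\bigr). \tag{7}$$
Here $s'$ is the time of the previous creation on side $j$, or $t$ if there was none.

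A root and its descendants form a *family*. Each family is given an integer *width* $b$, at least the birth time of its root and at least the value of $\kappa$ at the time of its last event. Each particle has the width of its family. The *size* of the schedule is the sum of the widths of all particles.

**Theorem 3.** *Let $m$ be sufficiently large and consider a schedule of size at most $m/1000$. There are edge disjoint tours $T_m,\dots,T_1$ such that each $T_s$ has the fewest crossing edges among the tours avoiding $T_m,\dots,T_{s+1}$. For $s\le t$, this number is $2\kappa(s)$.*

**Proof.** Masses never decrease, so $\kappa(s)\le m/1000$ at all times, and the mass of a particle never exceeds its width.

*Step 1 (Blocks).* For each particle $a$ of width $b$ and final mass $k$, reserve on its side a pair of *classes* $A_a,B_a$ with $20b+k$ and $20b$ vertices. On each side, also reserve a pair of *spare classes* with $\lfloor m/20\rfloor$ vertices each, and a set $U$ of $2(m-t)$ vertices. These sets can be taken disjoint because $0.041m+0.1m\le2t+1$.

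We define the *block* of each existing particle by working back from time 1, when the block of $a$ is $(A_a,B_a)$. If a parent and its child have blocks $(A,B)$ and $(A',B')$ just after a split, the parent has block $(A\cup B',\,B\cup A')$ just before it. A block changes at no other time. By induction, a particle of mass $k$ and width $b$ has a block $(A,B)$ with
$$|A|-|B|=k,\qquad |B|\ge20b,$$
made of classes of its own family.

The vertices of a side that lie in no block form its *pool*. The pool always contains $U$ and the spare classes. An internal edge is *allowed* at time $s$ if it lies in a pool or joins the two parts of a block. An edge allowed at time $s$ is also allowed at times $s+1,\dots,t$. Edges within $U$ and edges between paired classes are always allowed.

For $s\le t$, the tour $T_s$ will consist of $2\kappa(s)$ crossing edges and the following paths of allowed edges:

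- $k$ paths covering each block $(A,B)$ of mass $k$, with all ends in $A$;
- $\kappa(s)-K_j(s)$ paths covering the pool of side $j$.

*Step 2 (Allotting path ends to classes).* Consider a split of $a$ as in (6). The block of $a$ has $2k(s'-s)$ path ends during times $s',\dots,s+1$. Allot $2k's$ of them to the $B$-class of the child, which then lies in the larger part of this block. Allot the others to $A_a$. From its last split onward, or from its birth if it never splits, allot all ends in the block of $a$ to $A_a$.

For the creation of a root $a$ as in (7), allot to $B_a$ exactly $2ks$ of the pool ends of its side during times $s',\dots,s+1$. The remaining pool ends of each side are even in number. Share them equally between its spare classes.

Paired classes receive the same total number $\tau$ of ends. Indeed, if $a$ is born at time $s_a$ with mass $k_a$, then $B_a$ receives $2k_as_a$ ends. In the interval preceding a split, $A_a$ receives $2ks'-2(k+k')s$. In the final interval it receives twice its mass times the starting time of that interval. These numbers telescope to $2k_as_a$.

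A class of a particle of width $b$ thus has $\tau\le2b^2$ and receives at most $2b$ ends at any one time. A spare class has $\tau\le m^2/10^4$ and receives at most $m/500$ ends at any one time.

*Step 3 (Crossing edges).* For each $s\le t$, orient the $2\kappa(s)$ prospective paths and arrange them cyclically, alternating between the sides. This prescribes the classes of the two ends of every crossing edge.

Choose these edges one at a time, subject to three conditions. All edges are distinct. Edges belonging to the same time are vertex disjoint. No vertex of a class with total $\tau$ is used more than $\sqrt\tau$ times.

At any stage, at most $\tau/\lfloor\sqrt\tau\rfloor\le2\sqrt\tau$ vertices of a class with $\tau>0$ have reached their limit. By the bounds of Step 2, more than $\sqrt\tau$ of its vertices remain usable. Two classes with totals $\tau,\tau'$ therefore offer more than $\min\{\tau,\tau'\}$ pairs. One of these pairs is new, so the choice is always possible.

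Let $\lambda(v)$ be the number of chosen edges at $v$. Between any two paired classes with $\tau>0$ there is a simple bipartite graph with degrees $\lambda(v)$. This follows from the Gale–Ryser theorem. Any $p$ vertices of one class have total prescribed degree at most $\min\{\tau,p\sqrt\tau\}$, whereas over the other class
$$\sum_v\min\{\lambda(v),p\}\ge\tau\min\{1,p/\sqrt\tau\}.$$
Let $Q$ be the union of these bipartite graphs and of a perfect matching in each set $U$. It will be the set of internal edges that no tour uses.

*Step 4 (Paths).* Construct the paths of $T_1,T_2,\dots,T_t$ in this order, using the ends fixed in Step 3. Call an internal edge *taken* if it belongs to $Q$ or to a tour already constructed. When we construct $T_s$, a block of width $b$ exists only if $s\le b$. Each of its vertices therefore meets at most $2s+\sqrt2\,b\le4b$ taken edges.

In a block $(A,B)$ of mass $k$, join $k-1$ of the prescribed pairs of ends through distinct vertices of $B$, using no taken edge. At most $8b+k<|B|$ choices are excluded for each pair. There remain $q\ge19b$ vertices of $B$ and $q+1$ vertices of $A$, including the last pair of ends.

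Among the alternating paths through these vertices with the prescribed ends, choose one with the fewest taken edges, and orient it. Suppose its edge $vv^+$ is taken. The path has $q$ edges $ww^+$ with $w$ in the part opposite to $v$. For at most $8b$ of them, $vw$ or $v^+w^+$ is taken. For any other, replacing $vv^+,ww^+$ by $vw,v^+w^+$ improves the path. Hence the path has no taken edge.

The same argument, without alternation, applies to a pool. It has at least $1.8m$ vertices, each meeting at most $0.21m$ taken edges, and it requires between 1 and $m/1000$ paths.

*Step 5 (The first $m-t$ tours).* A vertex $v$ meets $2t-\lambda(v)$ internal edges of $T_1,\dots,T_t$. It meets $\lambda(v)$ edges of $Q$, plus one if $v\in U$. The other internal edges therefore give degree $2(m-t)-1$ to vertices of $U$ and degree $2(m-t)$ to all other vertices.

On each side, add a new vertex adjacent to $U$. This produces a $2(m-t)$-regular graph of order $2m+2$, which decomposes into Hamiltonian cycles by (B). Deleting the new vertex leaves $m-t$ Hamiltonian paths of the side, whose ends partition $U$. Pair the paths of the two sides and join each pair by two crossing edges. These edges are distinct and were not used in Step 3. Call the resulting tours $T_m,\dots,T_{t+1}$.

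*Step 6 (Minimality).* For $s>t$, the tour $T_s$ has two crossing edges, which is the minimum. For $s\le t$, the internal edges outside $T_m,\dots,T_{s+1}$ all belong to $Q\cup T_1\cup\dots\cup T_s$. They are therefore allowed at time $s$. With allowed edges, a block of mass $k$ cannot be partitioned into fewer than $k$ paths, and a pool needs at least one. Every available tour thus meets side $j$ in at least $K_j(s)+1$ paths, and so has at least $2\kappa(s)$ crossing edges. □

### 3.2 Constructing a costly schedule

We want $\kappa(s)$ to grow like $(m/s)^2$ while losing only a constant factor overall. Frequent splits reduce the loss but increase the size. We therefore split most frequently when $s$ is far from both $m$ and $\sqrt m$.

**Theorem 4.** *There is a constant $\gamma>0$ such that, for all sufficiently large $m$, some schedule of size at most $m/1000$ satisfies $\sum_{s\le t}\kappa(s)\ge\gamma m^{3/2}$.*

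**Proof.** Fix a sufficiently small absolute constant $\eta>0$, and let $m$ be large in terms of $\eta$.

*Step 1 (Times).* The schedule has phases $i=0,\dots,I-1$. Phase $i$ starts at time $\sigma_i$, where $\sigma_0=\lfloor\eta m\rfloor$ and $I$ is the first index with $\sigma_I<\sqrt m/\eta$. For $i<I$, put
$$x_i=\min\{m/\sigma_i,\ \sigma_i/\sqrt m\}\ge1/\eta,\qquad h=\lfloor(\log_2x_i)^{1/3}\rfloor,$$
$$\varepsilon_i=2^{-h},\qquad \rho=1+4^{-h},\qquad J=h4^h.$$
The dependence of $h,\rho,J$ on $i$ is left implicit. We have $2^h\le\rho^J\le e^h$. Since $x_i\ge2^{h^3}$ and $\eta$ is small, each quantity below that is bounded by $2^{O(h^2)}$ is at most $\sqrt{x_i}$.

Define $s_0=\sigma_i$, then $s_l=\lfloor s_{l-1}/\rho\rfloor$ for $1\le l\le J$, and $\sigma_{i+1}=s_J$. Rounding lowers $s_J$ by at most $J$, and $\sigma_i\ge x_i$. Hence
$$(1-\varepsilon_i)\rho^{-J}\sigma_i\le\sigma_{i+1}\le\rho^{-J}\sigma_i\le\varepsilon_i\sigma_i. \tag{8}$$

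In particular, $\sigma_i$ at least halves in each phase, so $\lfloor\log_2x_i\rfloor$ takes each value at most twice. The series $\sum_p2^{-\lfloor p^{1/3}\rfloor}$ and $\sum_p2^{-p/2}$ converge. For small $\eta$ we therefore have
$$\sum_i\varepsilon_i\le\frac1{22},\qquad\sum_i x_i^{-1/2}\le\frac1{2000}. \tag{9}$$

*Step 2 (Events).* At time $\sigma_i$, create a root of mass $k_i$ on side $i\bmod2$. We take $k_0=\lfloor1/(20\eta)\rfloor$. This satisfies (7), since
$$m/25\le k_0\sigma_0\le m/20\le t-\sigma_0.$$
The later masses $k_i$ are defined in Step 4.

The root has generation 0. At each of the times $s_1,\dots,s_J$, every previously born particle of this family with generation less than $3h$ splits, using $k'=\lfloor(\rho-1)k\rfloor$. Condition (6) holds because $(\rho-1)s_l\le s_{l-1}-s_l$. The family has no later events.

Put $\Phi_i=k_i\sigma_i^2$. We prove by induction that
$$(1-11\varepsilon_i)\Phi_i\le\Phi_{i+1}\le\Phi_i. \tag{10}$$
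By (9), we may assume in phase $i$ that $\Phi_0/2\le\Phi_i\le\Phi_0$. Consequently $k_i\ge k_0\sigma_0/(2\sigma_i)\ge x_i/50$.

*Step 3 (Growth of a family).* Without rounding, a split replaces mass $k$ by masses $\rho k$ and $(\rho-1)k$. All masses in the family would then be at least $4^{-3h^2}k_i$. For each $g<3h$, the phase would end with $\binom Jg$ particles of generation $g$, each of mass $\rho^{J-g}(\rho-1)^gk_i$.

In a split, an accumulated rounding error $a$ becomes at most $\rho a+1$. All errors are therefore at most $J\rho^J$. Since $k_i\ge x_i/50$, every actual mass is at least $1-\varepsilon_i$ times its unrounded value. In particular, every child has positive mass.

Let $M_i$ be the final total mass of the family. Let $X$ be binomial with parameters $J$ and $(\rho-1)/(2\rho-1)$. Summing over the generations below $3h$ gives
$$M_i\ge(1-\varepsilon_i)(2\rho-1)^Jk_i\Pr(X<3h).$$
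The mean of $X$ is at most $h$, so
$$\Pr(X\ge3h)\le8^{-h}\,\mathbb E\,2^X\le(e/8)^h\le\varepsilon_i.$$
Moreover, $2\rho-1=\rho^2-16^{-h}$ and $J16^{-h}\le\varepsilon_i$. It follows that $M_i\ge(1-\varepsilon_i)^3\rho^{2J}k_i$.

In the other direction, each round of splits multiplies the total mass by at most $2\rho-1\le\rho^2$. Together with (8), these bounds give
$$(1-5\varepsilon_i)\Phi_i\le M_i\sigma_{i+1}^2\le\Phi_i. \tag{11}$$

*Step 4 (The next root).* Let $\mu_l$ be the mass of the family at time $s_l$. Condition (6) implies
$$\mu_ls_l-\mu_{l-1}s_{l-1}\le\mu_{l-1}(s_{l-1}-s_l).$$
Summing over $l$, we obtain
$$\sum_{\sigma_{i+1}<y\le\sigma_i}\kappa(y)\ge M_i\sigma_{i+1}-k_i\sigma_i.$$
By (8) and (11), the mass on the other side during these times is at most
$$\sum_{p<i}M_p\le2\Phi_0/\sigma_i^2\le4k_i.$$
Thus (7) permits a root on that side at time $\sigma_{i+1}$, with mass
$$k_{i+1}=\lfloor M_i-5k_i\sigma_i/\sigma_{i+1}\rfloor.$$
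By (8) and (11),
$$\Phi_i\ge\Phi_{i+1}\ge(1-5\varepsilon_i)\Phi_i-5k_i\sigma_i\sigma_{i+1}-\sigma_{i+1}^2\ge(1-11\varepsilon_i)\Phi_i.$$
This proves (10) and shows that $k_{i+1}>0$. We define $k_I$ in the same way but do not create that root.

*Step 5 (Size and cost).* Give family $i$ the width $b_i=\lceil m/x_i\rceil$. Then $\sigma_i\le b_i$. Using $k_{i+1}\le M_i$, $\Phi_0\le m^2$ and $\sigma_i\ge x_i\sqrt m$, we also have
$$\kappa(\sigma_{i+1})\le1+\sum_{p\le i}M_p\le1+\frac{2\Phi_0}{\sigma_{i+1}^2}\le1+\frac{8e^{2h}m}{x_i^2}\le b_i.$$
The last inequality holds because $8e^{2h}\le\sqrt{x_i}$ and $x_i\le m^{1/4}$. The widths are therefore valid.

Family $i$ has at most $(J+1)^{3h}\le\sqrt{x_i}$ particles. By (9), the size of the schedule is at most $2m\sum_i x_i^{-1/2}\le m/1000$. Finally, $\Phi_0\ge\eta m^2/30$, so
$$\sum_{s\le t}\kappa(s)\ge\sigma_IM_{I-1}\ge\frac{\Phi_I}{\sigma_I}\ge\frac{\eta\Phi_0}{2\sqrt m}\ge\frac{\eta^2}{60}\,m^{3/2}.\qquad\square$$

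### 3.3 Defining the costs

**Theorem 5.** *There is a constant $\beta>0$ such that, for every sufficiently large $m$, some Euclidean instance with $n=4m+2$ points in $\mathbb R^n$ satisfies $\bar z\ge\beta\sqrt m\,z^*$. Each TSP solved by the Krarup heuristic on this instance has a unique optimal tour.*

**Proof.** Take the tours provided by Theorems 3 and 4. For a small $\theta>0$, set $\omega_e=1+\theta(m-s)$ if $e\in T_s$, and $\omega_e=1+\theta m$ if $e$ belongs to none of these tours. Every sufficiently small perturbation of the edge lengths of a regular simplex is realizable, since its Gram matrix remains positive definite. Hence there are points $p_v\in\mathbb R^{n-1}$ with pairwise distances $\omega_e$.

Place each $v\in V_j$ at $(j,\theta p_v)$. An internal edge costs $\theta\omega_e$ and a crossing edge costs $\sqrt{1+\theta^2\omega_e^2}$. Choose $\theta$ so small that the cost of every tour exceeds its number of crossing edges by less than $1/m$.

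Suppose the heuristic has selected $T_m,\dots,T_{s+1}$. By Theorem 3, its next tour has the same numbers of crossing and internal edges as $T_s$. Both kinds of cost increase strictly with $\omega_e$, and the available edges of least $\omega_e$ are exactly those of $T_s$. Thus $T_s$ is the unique optimum. It follows that $\bar z\ge2\gamma m^{3/2}$.

By Walecki's theorem, each side $V_j$ decomposes into $m$ Hamiltonian cycles. Delete from each cycle one edge at a fixed vertex $o_j$. This leaves $m$ Hamiltonian paths from $o_j$ to distinct vertices. Pair the paths of the two sides, and in each pair join $o_j$ to the far end of the path in $V_{1-j}$, for $j=0,1$. We obtain $m$ edge disjoint tours with two crossing edges each. Therefore $z^*\le2m+1$, and $\beta=2\gamma/3$ suffices. □

If ties may be broken unfavorably, one can take $\theta=0$. The lower bound then holds with all vertices located at two points of a line.

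## 4 Conclusions

For metric instances with $n\ge4m-2$, the worst-case ratio of the Krarup bound to the optimum is $\Theta(\sqrt m)$, even though every TSP is solved exactly. The loss is concentrated in the last iterations. By (5), for any $0<\alpha<1$, the first $\lfloor(1-\alpha)m\rfloor$ tours cost at most $300z^*/\alpha$.

We have not optimized the constants, and the lower bound requires very large $m$. It is therefore consistent with the small gaps reported in [5, 6]. We leave open the exact ratio for $m=2$, and whether the order $\sqrt m$ can be reached in the plane without ties.
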